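# Markov bases of fully relaxed fibers: towers of height $k/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almendra-Hernández, De Loera and Petrović proved that Markov bases remain arbitrarily complicated when the value $-1$ is allowed in a poorly chosen set of cells. We show that the difficulty persists when every cell may fall to $-q$. In the no-$k$-way interaction model, with suitable numbers of levels, every set of moves that connects the fibers under this relaxation contains a move with an entry larger than a tower of twos of height $k/2-O(\log 2q)$. The leading term $k/2$ is optimal, even among all hierarchical models. In particular, the relaxation needed by the basic moves grows exponentially with $k$.

## 1. Introduction

Exact conditional tests for log-linear models require samples from a *fiber*, the set of non-negative integer tables with given sufficient statistics. Diaconis and Sturmfels (1998) showed that a finite set of moves, a *Markov basis*, connects all fibers of a model. These moves can be enormous: De Loera and Onn (2006) proved that they are arbitrarily complicated for $I\times J\times 3$ tables with fixed line sums.

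A common remedy is to keep the moves simple and let the chain visit tables with slightly negative entries. Bunea and Besag (2000) and Yoshida and Barnhill (2023) showed that basic moves and entries $\ge -1$ suffice for several families of three-way tables. The latter authors conjectured the same for all three-way tables.

The work closest to ours is Almendra-Hernández, De Loera and Petrović (2024), cited below as [ADP]. It proves two limitations of this remedy.

* Theorem 4.3 of [ADP] constructs, for each $q$, a design matrix and a particular lattice basis for which entries $\ge -q$ are not enough. Related examples appear in Holmes (2020, §2.2). Other small moves are not ruled out.
* Theorem 4.4 of [ADP] applies to all sets of moves, and forces a prescribed vector $\theta$, or $2\theta$, to appear inside a move. It relaxes only a specially chosen set of cells, and only to $-1$.

Problem 5.2 of [ADP] asks whether the moves for $I\times J\times3$ tables can be bounded once *all* cells are relaxed. We determine how large such a bound must be for $k$-way tables. Our results are the following.

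1. With every cell relaxed to $-q$, the no-$k$-way interaction model can still require a move with an entry larger than a tower of twos of height $k/2-O(\log 2q)$; see Theorem 3.1. This is our main result. It holds for every set of moves and every set of relaxed cells.
2. Under the same relaxation, any vector $\theta$ can be forced to appear inside a move, up to scaling and an arbitrarily small error; see Theorem 3.2.
3. The height is asymptotically optimal: for every hierarchical model on $k$ variables, height $k/2+\log^*k+O(1)$ is enough; see Theorem 4.1 and Corollary 4.2.

Section 2 fixes notation. Section 3 states the lower bounds and describes the construction behind them. Section 4 shows that they are sharp, and Section 5 lists some questions. The proofs are collected in Appendix A.

## 2. Hierarchical models, relaxed fibers, and their Markov bases

A *format* is a vector $d=(d_1,\dots,d_k)$ of numbers of levels. A *table* is a function on the set of *cells* $[d_1]\times\dots\times[d_k]$. For a simplicial complex $\Delta$ on $[k]$, let $L_\Delta(d)$ be the lattice of integer tables whose $F$-margins vanish for all $F\in\Delta$. Its elements are the *moves* of the hierarchical model $\Delta$. Two non-negative integer tables lie in the same fiber when their difference is a move.

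**Definition 2.1** ([ADP]). Let $S$ be a set of cells and $q\geq 1$ an integer. A set $\mathcal M$ of moves is a *$(-q,S)$-Markov basis* if any two tables in a common fiber can be joined by steps from $\pm\mathcal M$, through tables that are $\ge -q$ on $S$ and $\ge0$ elsewhere. When $S$ contains all cells, $\mathcal M$ is a *$(-q)$-Markov basis*.

Every $(-q,S)$-Markov basis is a $(-q)$-Markov basis. A lower bound for the latter therefore holds for every $S$.

**Example 2.2.** In the *no-$k$-way interaction model*, $\Delta$ consists of the proper subsets of $[k]$. A *line* is the set of cells obtained by varying one coordinate, and the moves are the integer tables with all line sums zero. We denote this lattice by $L(d)$, and write $L_n=L(3,\dots,3)$ for $n$ ternary variables. A *basic move* is a tensor product of $k$ vectors of the form $e_a-e_{a'}$ with $a\ne a'$.

We use the standard lattice basis of adjacent minors (Hoşten and Sullivant, 2002). Put $f_1=e_1$ and $f_a=e_a-e_{a-1}$ for $a\ge2$. For a cell $a$ and a table $w$, define
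$$f_a=f_{a_1}\otimes\dots\otimes f_{a_k},\qquad \sigma(a)=\{i:a_i>1\},\qquad \widehat w(a)=\sum_{c\ge a}w(c).$$
Telescoping gives $w=\sum_a\widehat w(a)f_a$. The $F$-margin of $w$ vanishes exactly when $\widehat w(a)=0$ for all $a$ with $\sigma(a)\subseteq F$. Hence
$$L_\Delta(d)=\operatorname{span}_{\mathbb Z}\{f_a:\sigma(a)\notin\Delta\}.\tag{1}$$

A sum of tables is *conformal* if there is no cancellation in any cell. The *Graver elements* of a lattice are its nonzero elements that are not conformal sums of two nonzero elements. Every lattice element is a conformal sum of Graver elements.

Finally, let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. We write $\operatorname{tow}(j)=\exp_j(1)$ and $\log^*x=\min\{j:\operatorname{tow}(j)\ge x\}$.

## 3. Bad news for fully relaxed fibers

### 3.1. How large can the moves be when every cell is relaxed?

Throughout, $C$ is an absolute constant. One may take $C=4000$; we have not tried to optimize it.

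**Theorem 3.1.** *Let $q\ge1$, $j\ge0$ and $k\ge 2j+C\log_2(2q)$ be integers. There is a $k$-way format for which every $(-q)$-Markov basis of the no-$k$-way interaction model contains a move with an entry of absolute value greater than $q\operatorname{tow}(j)$.*

Adding $q$ to every cell turns this into a statement about ordinary fibers. There are two tables with the same margins and all entries at least $q$ that cannot be joined without a move of this size. For comparison, Kahle, Rauh and Sullivant (2014) showed that the quadratic moves of a graphical model can fail on fibers whose margins lie in the interior of the marginal cone. Here the tables themselves are positive, and all moves below tower size fail.

We can also prescribe the shape of the move.

**Theorem 3.2.** *Let $\theta\in\mathbb Z_{\geq 0}^\eta$, $q\ge1$ and $0<\varepsilon<1$, and suppose that*
$$k\ge 2\log^*\!\big((\eta+\|\theta\|_1)/\varepsilon\big)+C\log_2(2q).$$
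*There are a $k$-way format and $\eta$ cells with the following property. Every $(-q)$-Markov basis of the no-$k$-way interaction model contains a move whose restriction to these cells is $\lambda\theta'$, where $\lambda$ is a nonzero integer and $\|\theta'-\theta\|_\infty\le\varepsilon$.*

This removes both restrictions on the relaxation in Theorem 4.4 of [ADP]. In exchange, $\theta$ appears only approximately and up to scale, and the number of variables grows. Theorem 4.1 shows that this growth is unavoidable and that the coefficient $2$ is best possible.

**Corollary 3.3.** *Let $q^*(k)$ be the least $q\geq1$ for which the basic moves form a $(-q)$-Markov basis of the no-$k$-way interaction model in every format. Then*
$$2^{k/C-1}<q^*(k)\le 2^k.$$

In particular, the analogue of the Yoshida–Barnhill conjecture for $k$-way tables is false for large $k$, even if $-1$ is replaced by any other fixed negative number.

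### 3.2. Why does the slack not help?

The constructions of De Loera and Onn (2006) and [ADP] encode equations such as $y=2x$ by forcing most cells to be zero. Under full relaxation, a cell can only be confined to $[-q,q]$. Each equation then holds approximately, and a chain can creep from one solution to the next in small steps. The following structure prevents this.

Let $\alpha_1=(0,1,-1)$, $\alpha_2=(-1,0,1)$ and $\alpha_3=(1,-1,0)$.

**Definition 3.4.** Fix $q\ge1$, and let $M\geq 1$ and $E\ge q$ be integers. An *$(M,E)$-ratchet* in format $d$ consists of

* a line of three cells $o_1,o_2,o_3$,
* three sets of cells $T_1,T_2,T_3$ with $o_\ell\in T_\ell$, and
* three tables $G_1,G_2,G_3\in L(d)$ with $G_1+G_2+G_3=0$.

Writing $\pi(W)=(W(o_1),W(o_2),W(o_3))$, we require the following for each $\ell$.

**(R1)** $G_\ell$ vanishes on $T_\ell$, and $\pi(G_\ell)=M\alpha_\ell$.

**(R2)** If $W\in L(d)$ and $|W|\le q$ on $T_\ell$, then every entry of $\pi(W)$ is within $E$ of a multiple of $M$.

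The *ratio* of the ratchet is $\rho=M/E$.

A walk from $0$ to $G_\ell$ that stays bounded by $q$ on $T_\ell$ must at some point jump by at least $M-2E$. Theorem 3.1 follows from the next two statements.

**Proposition 3.5.** *For every $q\ge1$ there is a ratchet of ratio at least $16$ on $k_0=3622+165\lceil\log_2q\rceil$ ternary variables.*

**Proposition 3.6.** *If there is an $(M,E)$-ratchet of ratio $\rho\ge16$ on $k$ variables, then there is a $(2^{\lfloor\rho/4\rfloor}M,E)$-ratchet on $k+2$ variables.*

The first proposition is geometric. The covering radius of $L_m$ is exponential in $m$, so some segment between lattice points passes exponentially far from the lattice. With $O(m)$ further variables we confine a slice of the table to within $O(mq)$ of the line through this segment. That slice then has to jump.

For the second proposition, we arrange copies of a ratchet in an $n\times n$ array with $n<\rho$. Their rounded outputs satisfy the line-sum equations of an $n\times n\times3$ table *exactly*. We can therefore encode repeated doubling as De Loera and Onn do, and the error $E$ does not grow.

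## 4. Could the tower be any taller?

The following estimate shows that one exponential for every two variables is the correct rate.

**Theorem 4.1.** *In any hierarchical model on $k$ variables and any format, two tables $u,v$ in a common fiber can be joined by moves of $1$-norm at most*
$$\exp_{\lceil k/2\rceil+1}(448k^3),$$
*through tables $y$ that satisfy, entrywise,*
$$\min(u,v)-1\le y\le\max(u,v)+1.\tag{2}$$

**Corollary 4.2.** *Let $D(k,q)$ be the least $D$ such that the moves of $1$-norm at most $D$ form a $(-q)$-Markov basis for every hierarchical model on $k$ variables and every format. Then*
$$\frac k2-O(\log 2q)\ \le\ \log^*D(k,q)\ \le\ \frac k2+\log^*k+O(1).$$
*In particular, $\log^*D(k,q)\sim k/2$ whenever $q=2^{o(k)}$.*

To prove Theorem 4.1, we split the variables into a set $P$ with few levels and a set $Q$ with many more. Given a partition $[k]=P\sqcup Q$, let $\Lambda$ be the lattice of integer tables on $\prod_{i\in P}[d_i]$ whose $F$-margins vanish for all $F\subseteq P$ with $F\cup Q\in\Delta$. If $Q\notin\Delta$, there are no conditions.

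**Proposition 4.3.** *Suppose that $Q\neq\emptyset$. Let $s=\prod_{i\in P}d_i$, and let $\gamma\ge1$ bound the $1$-norms of the Graver elements of $\Lambda$. Let $B=2^\beta$ with $\beta\ge100k^2$ an integer. If $B\ge s^4\gamma^2$ and $d_i\ge B$ for all $i\in Q$, then any $u,v$ in a common fiber can be joined by moves of $1$-norm at most $(4B)^{k+1}$, through tables satisfying* (2).

As in the finiteness theorem of Hoşten and Sullivant (2007), $\gamma$ can be bounded independently of the largest level in $P$. This is why the height is $k/2$ and not $k$.

## 5. Discussion

The size of the moves needed in the no-$k$-way interaction model depends sharply on the relaxation. For $q\geq 2^k$, the basic moves suffice. For $q\le2^{ck}$, with $c>0$ a small constant and $k$ large, one needs entries as large as a tower of height proportional to $k$.

Our lower bounds are worst-case statements with large constants. They say nothing about tables with a handful of variables, and in particular they do not address Problem 5.1 of [ADP] on basic moves for three-way tables.

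**Problem 5.1.** Does $q^*(k)^{1/k}$ converge, and if so, is the limit $2$?

**Problem 5.2.** What is the least $k$ with $q^*(k)>1$? Our proof shows that it is at most $3623$.

## Appendix A. Proofs

### A.1. Proof of Proposition 3.5

We use the following *extension property*. Consider a table in $L(d,3,\dots,3)$, with $s$ added ternary variables. Its slices indexed by $\{1,2\}^s$ may be prescribed to be arbitrary elements of $L(d)$, and they determine the table. For $s=1$, the third slice is minus the sum of the first two. The general case follows by induction.

The first lemma finds a segment that avoids the lattice. Its halving step is related to the argument of Lovász, Spencer and Vesztergombi (1986) on linear discrepancy.

**Lemma A.1.** *For each $m\ge1$ there are a number $\mu$ with $\frac15(4/3)^{m/4}\le\mu\le2^{m-1}$ and a table $g\in L_m$ with $\mu\le\|g\|_\infty\le3\mu$, such that*
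$$\|tg-w\|_\infty\ge\mu\operatorname{dist}(t,\mathbb Z)\qquad\text{for all }t\in\mathbb R,\ w\in L_m.$$

*Proof.* Let $\mu$ be the largest $\ell_\infty$-distance from a point of the real span of $L_m$ to $L_m$.

By (1), the tensor products of $(1,-1,0)$ and $(0,1,-1)$ form a basis of $L_m$, of size $r=2^m$. Rounding coefficients to the nearest integers gives $\mu\le2^{m-1}$.

The Gram matrix of this basis is the $m$-th Kronecker power of $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$, so $L_m$ has covolume $3^{mr/4}$. Euclidean balls of radius $R=3^{m/2}\mu$ around the lattice points cover the span, and each has volume at most $(2\pi eR^2/r)^{r/2}$. Hence $2\pi e\,3^m\mu^2/2^m\ge3^{m/2}$. This gives the lower bound on $\mu$, since $2\pi e<25$.

Choose $h$ in the span with $\|h\|_\infty=\operatorname{dist}_\infty(h,L_m)=\mu$, and choose $g\in L_m$ with $\|g-2h\|_\infty\le\mu$. Then $\|g\|_\infty\le3\mu$. For $0\le t\le\frac12$,
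$$\|tg-h\|_\infty\le t\|g-2h\|_\infty+(1-2t)\|h\|_\infty\le(1-t)\mu,$$
so $\operatorname{dist}_\infty(tg,L_m)\ge t\mu$. This distance is an even function of $t$ with period $1$, which proves the inequality for all $t$. Taking $t=\frac12$ and $w=0$ gives $\|g\|_\infty\ge\mu$. ∎

The next lemma enforces exponentially many equalities with only linear error. A *link* of $G\in L_n$ consists of an unordered pair of cells $a,a'$ that differ in at least two coordinates, together with a sign $\epsilon$ such that $G(a)=\epsilon G(a')$.

**Lemma A.2.** *Let $n\ge2$ and $G\in L_n$. For $X\in L_{5n+1}$, write $X^\circ=X(\cdot,1,\dots,1)\in L_n$. There is a set $T\subseteq[3]^{5n+1}$ with the following properties.*

(a) *Some $X\in L_{5n+1}$ vanishes on $T$ and has $X^\circ=G$.*

(b) *If $X\in L_{5n+1}$ and $|X|\le q$ on $T$, then $|X^\circ(a)-\epsilon X^\circ(a')|\le11nq$ for every link $(a,a',\epsilon)$ of $G$.*

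*Proof.* For each link we first construct a table $b\in L_n$ with entries in $\{0,\pm1\}$ such that $b(a)=1$ and $b(a')=\epsilon$. After relabeling variables and levels, we have $a=(1,\dots,1)$, $a'\in\{1,2\}^n$ and $a'_1=a'_2=2$. Take $b=b_0\otimes(1,-1,0)^{\otimes(n-2)}$, where $b_0$ is one of
$$\begin{pmatrix}1&-1&0\\-1&1&0\\0&0&0\end{pmatrix},\qquad\begin{pmatrix}1&0&-1\\0&-1&1\\-1&1&0\end{pmatrix}.$$
The two choices give opposite signs at $a'$, so one of them works. In either case there is a path from $a$ to $a'$ inside the support of $b$, with at most $n+1$ steps, each along a line. At each step $b$ changes sign, and the third cell of the line is outside the support.

Let $s=4n$, and write cells as $(x,e,c)\in[3]^n\times[3]\times[3]^s$. There are at most $9^n\le2^s$ links, so we can give them distinct labels $c\in\{1,2\}^s$. Let $T$ consist of

* all cells $(x,1,c)$ with $c\notin\{1,2\}^s$;
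* for each link, with label $c$ and table $b$, the cells $(x,2,c)$ with $b(x)=0$, and the two cells $(a,3,c)$ and $(a',3,c)$.

Put $\chi=(1,-1,0)^{\otimes s}$.

(a) For $c\in\{1,2\}^s$, prescribe
$$X(\cdot,1,c)=\chi(c)G,\qquad X(\cdot,2,c)=-\chi(c)G(a)\,b,\qquad X(\cdot,3,c)=\chi(c)\big(G(a)\,b-G\big).$$
Here $a$ and $b$ belong to the link labeled $c$, and $G(a)b$ is read as $0$ if there is no such link. The third slice vanishes at $a$ and $a'$. Extend $X$ to an element of $L_{5n+1}$. By uniqueness of extensions, $X(\cdot,1,\cdot)=G\otimes\chi$. Hence $X$ vanishes on $T$ and $X^\circ=G$.

(b) Fix a link, with label $c$. Pass from $(1,\dots,1)$ to $c$ by changing one coordinate at a time. The third cell of each line used lies in $T$, so
$$|X^\circ(x)-\chi(c)X(x,1,c)|\le sq\qquad\text{for all }x.$$
Let $Y=X(\cdot,2,c)$. Along the path from $a$ to $a'$, the product $b(x)Y(x)$ changes by at most $q$ per step. Thus $|Y(a)-\epsilon Y(a')|\le(n+1)q$. We also have $|X(x,1,c)+Y(x)|\le q$ for $x\in\{a,a'\}$. The total error is at most $(2s+n+3)q=(9n+3)q\le11nq$. ∎

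*Proof of Proposition 3.5.* Let $m=240+11\lceil\log_2q\rceil$, and take $\mu$ and $g$ from Lemma A.1. Put $M=\|g\|_\infty$. Replacing $g$ by $-g$ if necessary, choose a cell $a_0$ with $g(a_0)=M$.

**Step 1: storing an addition table.** Let $n=m+(2m+4)$. There are $2^{2m+3}$ words in $\{1,2\}^{2m+4}$ with an even number of twos, and any two of them differ in at least two coordinates. Use the extension property to build $G\in L_n$ with the following slices, placed at distinct words of this kind:

* a *main slice*, equal to $g$;
* for $0\le j\le M$, a *number slice* $j\,(1,-1,0)^{\otimes m}$;
* for $i,j\ge0$ with $i+j\le M$, a *sum slice* $(i,j,-i-j)\otimes(1,-1,0)^{\otimes(m-1)}$.

There is room for them. Indeed $M+1\le3\cdot2^{m-1}+1\le2^{m+1}$, so at most $2(M+1)^2\le2^{2m+3}$ slices are needed. Let $T$ be the set given by Lemma A.2 for $G$, and put $\delta=11nq$.

**Step 2: confining the main slice.** Suppose that $X\in L_{5n+1}$ and $|X|\le q$ on $T$. Let $w\in L_m$ be the main slice of $X^\circ$. Let $y_j$ be the entry of $X^\circ$ at the cell $(1,\dots,1)$ of the $j$-th number slice.

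Each sum slice contains a line on which $G$ takes the values $i,j,-i-j$. The three cells of this line are linked to the corresponding number slices, and $X^\circ$ sums to zero on the line. Therefore
$$|y_i+y_j-y_{i+j}|\le3\delta\qquad(i,j\ge0,\ i+j\le M).$$
Put $t=y_M/M$, $z_j=y_j-tj$ and $Z=\max_j|z_j|$. The $z_j$ satisfy the same inequalities, and $z_M=0$. For $j\le M/2$ we get $|z_j|\le(Z+3\delta)/2$. For $j>M/2$ we get
$$|z_j|\le|z_{M-j}|+3\delta\le(Z+9\delta)/2.$$
Hence $Z\le9\delta$.

Each cell $a$ of the main slice is linked to the number slice $|g(a)|$, with the sign of $g(a)$. It follows that
$$\|w-tg\|_\infty\le10\delta.$$
Lemma A.1 now gives $\operatorname{dist}(t,\mathbb Z)\le10\delta/\mu$. Since $M\le3\mu$,
$$\operatorname{dist}(w(a_0),M\mathbb Z)\le10\delta+10\delta M/\mu\le40\delta=:E.$$

**Step 3: the ratchet.** Let $o\in[3]^{5n+1}$ be the cell that holds $w(a_0)$. Let $X_*$ be the table from Lemma A.2(a), so that $X_*(o)=M$. Add one ternary variable and set
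$$o_\ell=(o,\ell),\qquad T_\ell=(T\times[3])\cup\{o_\ell\},\qquad G_\ell=X_*\otimes\alpha_\ell.$$
The $G_\ell$ sum to zero and satisfy (R1). Step 2, applied to each of the three slices, gives (R2). The number of variables is $5n+2=15m+22=k_0$.

Finally, $E=440(3m+4)q$ and $M\ge\frac15(4/3)^{m/4}$. So $M\ge16E$ provided that
$$(4/3)^{m/4}\ge35200\,(3m+4)\,q.$$
For $q=1$ and $m=240$, this holds because $(4/3)^{60}>3\cdot10^7>35200\cdot724$. Each increase of $m$ by $11$ multiplies the left side by more than $2.2$ and multiplies $3m+4$ by less than $1.05$. It therefore compensates for a doubling of $q$. ∎

### A.2. Proof of Proposition 3.6

A *pattern* of size $n$ assigns colors $\kappa(i,j)\in\{1,2,3\}$ to some positions of an $n\times n$ array. A *weighting* of $\kappa$ is an integer matrix $x$ that vanishes at uncolored positions and has the following property: within each row and each column, the three sums over the positions of one color are equal. We call this common sum the *value* of the row or column.

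Up to scale, the only linear relation among the $\alpha_\ell$ is $\alpha_1+\alpha_2+\alpha_3=0$. The defining property therefore says exactly that the vectors $x_{ij}\alpha_{\kappa(i,j)}$ sum to zero along every row and column.

Fix an $(M,E)$-ratchet in format $d$. For a table $W$ of format $(d,n,n)$, write $W_{ij}=W(\cdot,i,j)$. Let $T_\kappa$ consist of the cells $(a,i,j)$ such that either $(i,j)$ is uncolored or $a\in T_{\kappa(i,j)}$. For a weighting $x$, let $G_{\kappa,x}$ have slices $x_{ij}G_{\kappa(i,j)}$ at colored positions and zero slices elsewhere.

**Lemma A.3.** *The table $G_{\kappa,x}$ lies in $L(d,n,n)$ and vanishes on $T_\kappa$. Conversely, suppose that $3\le n<M/E$, that $W\in L(d,n,n)$, and that $|W|\le q$ on $T_\kappa$. Then there is a unique weighting $x$ such that*
$$\|\pi(W_{ij})-Mx_{ij}\alpha_{\kappa(i,j)}\|_\infty\le E$$
*at every colored position.*

*Proof.* The first statement follows from (R1) and $G_1+G_2+G_3=0$.

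For the second, let $z(i,j,\ell)$ be the integer with $|W_{ij}(o_\ell)-Mz(i,j,\ell)|\le E$. It exists by (R2) at colored positions, and because $q\le E$ at uncolored ones. It is unique because $2E<M$. It is zero if $(i,j)$ is uncolored or if $\ell=\kappa(i,j)$, since the cell then lies in $T_\kappa$.

The $n\times n\times3$ array $W_{ij}(o_\ell)$ has zero line sums. Each line sum of $z$ is therefore an integer of absolute value at most $nE/M<1$, and so it is zero. The lines in the third direction show that $z(i,j,\cdot)=x_{ij}\alpha_{\kappa(i,j)}$ for some integers $x_{ij}$. The other lines show that $x$ is a weighting. ∎

**Lemma A.4.** *For $1\le i\le r$, let $0\le p(i)<i$ and $\theta_i\in\mathbb Z_{\ge0}$. Put*
$$n_i=\max\Big(3,\ 1+\sum_{j:\,p(j)=i}\theta_j\Big)\qquad(0\le i\le r).$$
*There is a pattern of size $n_0+\dots+n_r$ with distinct positions $\omega_0,\dots,\omega_r$ of color $2$ such that the following holds. As $x$ ranges over the weightings, $(x_{\omega_0},\dots,x_{\omega_r})$ ranges over exactly the integer solutions of*
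$$\xi_i=\theta_i\,\xi_{p(i)}\qquad(1\le i\le r).$$

*Proof.* Index both rows and columns by pairs $(i,a)$ with $0\le i\le r$ and $a\in\mathbb Z/n_i\mathbb Z$. Give color $2$ to the positions $((i,a),(i,a+1))$ and color $3$ to the positions $((i,a),(i,a+2))$. Let $\omega_i=((i,0),(i,1))$.

For $i\ge1$, choose pairwise disjoint sets $C_i$, where $C_i$ consists of $\theta_i$ indices $(p(i),a)$ with $a\ne0$. Give color $1$ to $((i,0),c)$ and $(c,(i,0))$ for each $c\in C_i$. For every index $c$ that lies in no $C_i$ and is not of the form $(i,0)$ with $i\ge1$, give color $1$ to $(c,c)$.

Every row and column contains exactly one position of color $2$ and one of color $3$. In a weighting, row $(i,a)$ thus has the same value as columns $(i,a+1)$ and $(i,a+2)$. Hence all rows and columns with first index $i$ share one value $\xi_i=x_{\omega_i}$.

A column $c\in C_i$ has a single position of color $1$, which lies in row $(i,0)$. Its weight is therefore $\xi_{p(i)}$. Summing over color $1$ in row $(i,0)$ gives $\xi_i=\theta_i\xi_{p(i)}$.

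Conversely, take an integer solution $\xi$. Put weight $\xi_{p(i)}$ on $((i,0),c)$ and $(c,(i,0))$ for $c\in C_i$. Put weight $\xi_i$ on each colored position whose row and column both have first index $i$. This is a weighting. ∎

*Proof of Proposition 3.6.* Let $r=\lfloor\rho/4\rfloor$, and apply Lemma A.4 with $p(i)=i-1$ and $\theta_i=2$. The resulting pattern has size $n=3(r+1)<\rho$. Every weighting has $x_{\omega_r}\in2^r\mathbb Z$, and some weighting $x^*$ has $x^*_{\omega_r}=2^r$.

Let $\kappa_\ell$ be obtained from this pattern by the cyclic shift of colors that sends $2$ to $\ell$. The three patterns have the same weightings. In format $(d,n,n)$, define
$$o'_\ell=(o_\ell,\omega_r),\qquad T'_\ell=T_{\kappa_\ell},\qquad G'_\ell=G_{\kappa_\ell,x^*}.$$
The cells $o'_\ell$ form a line, and $o'_\ell\in T'_\ell$ because $\kappa_\ell(\omega_r)=\ell$. At each colored position the three patterns use all three colors, so $G'_1+G'_2+G'_3=0$. The restriction of $G'_\ell$ to the new line is $2^rM\alpha_\ell$. Lemma A.3 now gives (R1) and (R2), with modulus $2^rM$ and the same error $E$. ∎

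### A.3. Proofs of Theorems 3.1 and 3.2

The usual Lawrence lifting turns lower bounds on cells into two-sided bounds.

**Lemma A.5.** *Let $G\in L(d)$ vanish on a set $T$ of cells. Append $e\ge1$ binary variables to $d$, and put $\psi=(1,-1)^{\otimes e}$. Let $\mathcal M$ be a $(-q)$-Markov basis for $L(d,2,\dots,2)$. Then there are tables $0=W_0,W_1,\dots,W_N=G$ in $L(d)$ such that $|W_t|\le q$ on $T$ and $(W_{t+1}-W_t)\otimes\psi\in\pm\mathcal M$ for all $t$.*

*Proof.* The moves of the enlarged format are exactly the tables $W\otimes\psi$ with $W\in L(d)$. The tables $u=|G|\otimes(1,1)^{\otimes e}$ and $v=u+G\otimes\psi$ are non-negative and lie in the same fiber. A relaxed path from $u$ to $v$ consists of tables $u+W_t\otimes\psi\ge-q$. At cells over $T$ we have $u=0$, and $\psi$ takes both signs. Hence $|W_t|\le q$ on $T$. ∎

Start with the ratchet of Proposition 3.5 and apply Proposition 3.6 repeatedly. The ratios satisfy $\rho_0/4\ge4=\operatorname{tow}(2)$ and
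$$\rho_{j+1}/4\ge2^{\rho_j/4-1}\rho_j/4\ge2^{\rho_j/4}.$$
So for each $j\ge0$ there is an $(M,E)$-ratchet on $k_0+2j$ variables with
$$M/E\ge4\operatorname{tow}(j+2)\ge16\operatorname{tow}(j).\tag{3}$$
Note also that $k_0+3\le C\log_2(2q)$ for $C=4000$.

*Proof of Theorem 3.1.* Take the ratchet in (3). Apply Lemma A.5 to $G_3$ and $T_3$, with $e=k-k_0-2j$. The entry $W_t(o_1)$ passes from $0$ to $M$ and always stays within $E$ of $M\mathbb Z$. At some step it therefore changes by at least $M-2E>q\operatorname{tow}(j)$. ∎

*Proof of Theorem 3.2.* Take the ratchet in (3) with $j=\log^*((\eta+\|\theta\|_1)/\varepsilon)$. Apply Lemma A.4 with $r=\eta$, $p(i)=0$ and the given $\theta_i$. The resulting pattern $\kappa$ has size
$$n\le3+\|\theta\|_1+3\eta<M/E.$$
Choose a weighting $x^*$ with $x^*_{\omega_0}=1$. Apply Lemma A.5 to $G_{\kappa,x^*}$ and $T_\kappa$, with $e=k-k_0-2j-2$.

By Lemma A.3, each $W_t$ determines a weighting. The weight at $\omega_0$ starts at $0$ and ends at $1$, so at some step it changes by an integer $\nu\ne0$. At that step the weight at $\omega_i$ changes by $\nu\theta_i$. The position $\omega_i$ has color $2$, and the third entry of $\alpha_2$ is $1$. Hence the step has an entry within $2E$ of $M\nu\theta_i$ at the cell $(o_3,\omega_i,1,\dots,1)$. Since $2E/M\le\varepsilon$, the theorem holds with $\lambda=\pm M\nu$. ∎

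### A.4. Proof of Proposition 4.3

We first follow the segment from $u$ to $v$ with a bounded error, and then repair the resulting tables locally. A *box* is a product of intervals of levels.

**Lemma A.6.** *Suppose that $v-u\in L_\Delta(d)$. There is a sequence $u=y_0,\dots,y_N=v$, with steps $\pm f_a$ for $\sigma(a)\notin\Delta$, that has the following property. For each $n$ there is a point $x_n$ of the segment $[u,v]$ such that the sum of $y_n-x_n$ over any box has absolute value at most $2^k$.*

*Proof.* By (1), write $v-u=\sum_ac_af_a$. Add the $i$-th copy of $\operatorname{sgn}(c_a)f_a$ at time $i/|c_a|$, breaking ties arbitrarily. If step $n$ occurs at time $t$, put $x_n=u+t(v-u)$. Every coefficient of $y_n-x_n$ in the basis $(f_a)$ then lies in $[-1,1]$.

In one variable, at most two of the vectors $f_a$ have nonzero sum over a given interval, and these sums are $\pm1$. So at most $2^k$ of the tables $f_a$ have nonzero sum over a given box, and each such sum is $\pm1$. ∎

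The next lemma is the rounding argument of Beck and Fiala (1981). We will apply it to dyadic boxes, following Beck (1981).

**Lemma A.7.** *Suppose that each column of a real matrix $A$ has $1$-norm at most $\lambda$. For every $\xi\in[0,1]^N$ there is $\zeta\in\{0,1\}^N$ with $\|A(\zeta-\xi)\|_\infty\le\lambda$.*

*Proof.* Let $J$ be the current set of fractional coordinates. Call a row *active* if its $1$-norm on $J$ exceeds $\lambda$. If $J\neq\emptyset$, there are fewer than $|J|$ active rows. We can thus move the coordinates in $J$, keeping the values of all active rows fixed, until one coordinate reaches $0$ or $1$. Repeat until $J$ is empty. Once a row is inactive, its value changes by at most $\lambda$ in total. ∎

The last lemma spreads an integer correction so thinly that no cell receives more than one unit. It plays a role similar to that of the bounded integral solutions in Keevash (2014).

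**Lemma A.8.** *Consider a format $(n_1,\dots,n_k)$ with $\prod_{i\in P}n_i=s$ and $n_i\ge B$ for all $i\in Q$. Let $w$ be an integer table with $|\widehat w|\le R$, such that $\widehat w(a)=0$ whenever $\sigma(a)\cup Q\in\Delta$. If*
$$B\ge k\,3^k(k+1)^k\,sR,$$
*then $w$ differs by a move from a table with entries in $\{0,\pm1\}$.*

*Proof.* Call a cell $a$ *admissible* if $\sigma(a)\cup Q\notin\Delta$, and let $F(a)=\{i\in Q:a_i=1\}$. We keep $w$ written as a sum of *placed* tables plus a remainder, which is initially $w$.

We work in rounds $h=|Q|,\dots,1$. At the start of round $h$, the remainder will be an integer combination of tables $f_a$ with $a$ admissible and $|F(a)|\le h$. Its coefficients will be at most $(k+1)^{|Q|-h}R$ in absolute value.

In round $h$, split each term with $|F(a)|=h$ into copies of $\pm f_a$. The $\nu$-th copy receives a *label* that records

* the number $\nu$;
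* the coordinates $(a_i)_{i\in P}$;
* for each $i\in Q$, whether $a_i$ equals $1$, is even, or is odd and greater than $1$.

Over all rounds there are at most $(k+1)^kR\cdot s\cdot3^k$ labels. We may therefore assign to them, in advance, disjoint *windows* of $k$ consecutive residues modulo $B$.

Consider one copy, and let $i=\min F(a)$. For $\tau\in[B]$, let $f_a^\tau$ be $f_a$ with its $i$-th factor $e_1$ replaced by $e_\tau$. On the support of $f_a^\tau$, the sum of the $Q$-coordinates takes $|Q|-h+1\le k$ consecutive values, and these shift with $\tau$. Choose $\tau$ so that they all lie, modulo $B$, in the window of the label. Place $\pm f_a^\tau$ and subtract it from the remainder.

Write $a[i\leftarrow\tau']$ for the cell $a$ with its $i$-th coordinate replaced by $\tau'$. Then
$$f_a^\tau-f_a=\sum_{2\le\tau'\le\tau}f_{a[i\leftarrow\tau']}.$$
Every index $a'$ on the right is admissible and has $|F(a')|=h-1$. A given $a'$ arises from at most $k$ cells $a$. The bound on the coefficients thus grows by a factor of at most $k+1$ during the round, as required.

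After the last round, the remainder involves only admissible $a$ with $Q\subseteq\sigma(a)$. By (1), it is a move.

It remains to check that the placed tables have disjoint supports. Tables with different labels use different windows. Two different copies with the same label come from cells $a\ne a'$. For some $l\in Q\setminus F(a)$, the coordinates $a_l$ and $a'_l$ are then distinct and have the same parity. The sets $\{a_l-1,a_l\}$ and $\{a'_l-1,a'_l\}$ are disjoint, and hence so are the supports. ∎

*Proof of Proposition 4.3.* For each $i\in Q$, partition $[d_i]$ into intervals with lengths in $[B,2B)$. A *block* is the product of $\prod_{i\in P}[d_i]$ with one of these intervals for each $i\in Q$. Since $s\le B$, a block has at most $(2B)^k$ cells. A move in the format of a block, extended by zero, is a move in format $d$.

A *slice* will mean the table obtained by fixing all $Q$-coordinates. Every slice of a move lies in $\Lambda$.

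Take the sequence $(y_n)$ of Lemma A.6. Fix $n$ and a block $K$. Restrict all tables to $K$, and write $y=y_n$ and $x=x_n=u+t(v-u)$.

**Claim.** *There is an integer table $y'$ on $K$ that satisfies* (2), *differs from $y$ by a move on $K$, and has $\|y'-y\|_\infty\le B$.*

Decompose each slice of $v-u$ conformally into Graver elements of $\Lambda$. This gives a conformal sum $v-u=\sum_\ell g_\ell$, where each $g_\ell$ is supported on one slice and $\|g_\ell\|_1\le\gamma$. For every zero-one vector $\zeta$, the table $z=u+\sum_\ell\zeta_\ell g_\ell$ lies between $\min(u,v)$ and $\max(u,v)$.

In each $Q$-direction of $K$, consider the dyadic intervals of lengths $1,2,\dots,2^\beta$, aligned at the top level. Each level lies in at most $\beta+1$ of them. Each final segment of levels is a disjoint union of at most $\beta+1$ of them.

Call a box *dyadic* if it is a single level in each $P$-direction and a dyadic interval in each $Q$-direction. Each cell lies in at most $(\beta+1)^k$ dyadic boxes. Each set $\{c\in K:c\ge a\}$ is a disjoint union of at most $s(\beta+1)^k$ dyadic boxes.

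Apply Lemma A.7 to the matrix of sums of the $g_\ell$ over the dyadic boxes, with $\xi=(t,\dots,t)$ and $\lambda=\gamma(\beta+1)^k$. We obtain $z$ with $|\widehat z-\widehat x|\le s\gamma(\beta+1)^{2k}$, where the hats are computed inside $K$. By Lemma A.6, the table $w=y-z$ satisfies
$$|\widehat w|\le2^k+s\gamma(\beta+1)^{2k}\le R:=2s\gamma(\beta+1)^{2k}.$$

All slices of $w=(y-u)-(z-u)$ lie in $\Lambda$. If $\sigma(a)\cup Q\in\Delta$, then every slice has zero $(\sigma(a)\cap P)$-margin, and hence $\widehat w(a)=0$. Moreover, $\beta\ge100k^2$ gives
$$\log_2\!\big(2k\,3^k(k+1)^k(\beta+1)^{2k}\big)\le4k^2+4k\sqrt\beta\le\beta/2.$$
Together with $s^2\gamma\le\sqrt B$, this shows that $k3^k(k+1)^ksR\le B$.

Lemma A.8 now gives a table $w'$ with entries in $\{0,\pm1\}$ such that $w'-w$ is a move. Put $y'=z+w'$. Then $y'$ satisfies (2), and $y'-y=w'-w$. Finally, $\|y'-y\|_\infty\le1+2^kR\le B$. This proves the claim.

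For each block $K$ and each table $y$ that occurs among the restrictions $y_n|_K$, fix *one* such repair $y'$. Take $y'=y$ whenever $y$ already satisfies (2). Let $y'_n$ be obtained from $y_n$ by repairing every block. Then $y'_0=u$ and $y'_N=v$. Every $y'_n$ satisfies (2) and has the same margins as $u$.

Consecutive tables $y_n$ and $y_{n+1}$ differ in at most $2^k$ blocks, and their repairs agree on all other blocks. Therefore
$$\|y'_{n+1}-y'_n\|_1\le2^k+2^k\,(2B)^k\,2B\le(4B)^{k+1}.\qquad∎$$

### A.5. Proofs of Theorem 4.1 and the corollaries

We use the following bound of Eisenbrand, Hunkenschröder and Klein (2018). *If an integer matrix has $r$ rows and entries of absolute value at most $\delta$, then the Graver elements of its integer kernel have $1$-norm at most $(2r\delta+1)^r$.* The next lemma is a special case of their estimate for $n$-fold matrices, and we include its short derivation.

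**Lemma A.9.** *Let a lattice of $d_1\times\dots\times d_j$ tables be defined by the vanishing of some margins, and put $r=d_1\cdots d_{j-1}$. Its Graver elements have $1$-norm at most $2^{6r^3}$.*

*Proof.* Cut a table into layers $w_1,\dots,w_{d_j}\in\mathbb Z^r$ along the last variable. The equations take the form $A_1w_i=0$ for all $i$, together with $\sum_iA_2w_i=0$. Here $A_1$ and $A_2$ are zero-one matrices. After deleting dependent rows, each has at most $r$ rows.

Take a Graver element, and decompose its layers conformally into Graver elements $h_1,\dots,h_N$ of $\ker_{\mathbb Z}A_1$, listed with repetition. Each has $1$-norm at most $\lambda=(2r+1)^r$. The vectors $A_2h_i$ sum to zero, and no proper nonempty subfamily does. So the all-ones vector is a Graver element for the matrix with these columns, which gives $N\le(2r\lambda+1)^r$. The total norm is at most
$$\lambda N\le(2r+1)^{r(r+2)}\le2^{6r^3}.\qquad∎$$

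*Proof of Theorem 4.1.* Order the variables so that $d_1\le\dots\le d_k$. Define a nondecreasing sequence by $\beta_{-2}=\beta_{-1}=0$ and
$$\beta_j=100k^2+4k\beta_{j-1}+12\cdot2^{3k\beta_{j-2}}\qquad(j\ge0).$$
Let $j$ be the least index in $\{0,\dots,k-1\}$ with $d_{j+1}\ge2^{\beta_j}$, and let $j=k$ if there is none. Take $P=\{1,\dots,j\}$ and $Q=[k]\setminus P$.

By minimality, $d_i<2^{\beta_{i-1}}$ for all $i\le j$. Hence $s\le2^{k\beta_{j-1}}$ and $d_1\cdots d_{j-1}\le2^{k\beta_{j-2}}$. By Lemma A.9, or trivially if $j=0$, we may take $\log_2\gamma=6\cdot2^{3k\beta_{j-2}}$. It follows that $s^4\gamma^2\le2^{\beta_j}$.

If $j<k$, Proposition 4.3 applies with $\beta=\beta_j$. It gives moves of norm at most $2^{(k+1)(\beta_j+2)}\le2^{4k\beta_k}$. If $j=k$, then $\Lambda=L_\Delta(d)$. In that case a conformal decomposition of $v-u$ gives a path satisfying (2), with moves of norm at most $\gamma\le2^{4k\beta_k}$.

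It remains to estimate $\beta_k$. For $i\ge0$, put $Y=2^{3k\beta_i}$. The recursion gives $\beta_{i+1}\le13Y$, and then $\beta_{i+2}\le65kY$. Consequently
$$4k\beta_{i+2}\le260k^2\,2^{3k\beta_i}\le2^{4k\beta_i}.$$
Since $4k\beta_0\le448k^3$, we obtain $4k\beta_k\le\exp_{\lceil k/2\rceil}(448k^3)$. ∎

*Proof of Corollary 3.3.* If $1\le q\le2^{k/C-1}$, then Theorem 3.1 with $j=0$ forces a move with an entry of absolute value greater than $1$. Such a move is not basic. For the upper bound, the steps in Lemma A.6 are basic moves in this model. Applying that lemma to boxes consisting of one cell gives $y_n\ge x_n-2^k\ge-2^k$. ∎

*Proof of Corollary 4.2.* The upper bound follows from Theorem 4.1, because (2) implies $y\ge-1$ and $\log^*(448k^3)\le\log^*k+O(1)$. For the lower bound, apply Theorem 3.1 with $j=\lfloor(k-C\log_2(2q))/2\rfloor$. If this number is negative, there is nothing to prove. ∎
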